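# The Price of Reticence in Single-Item Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategically reticent bidder can lie about his type, and can garble but not falsify his information about a value-relevant state. Wu, Badanidiyuru and Xu gave an *Incentive and Information Compatible* (IIC) revenue-optimal auction for such bidders. It needs two regularity conditions and *information sufficiency*, which requires that the remaining uncertainty never affect the allocation. We determine, up to constant factors, how much revenue can be guaranteed in their single-item model without these conditions.

Consider $n$ bidders with independent types, at most $k\ge2$ states each, and nonnegative values of finite mean. We construct a mechanism that is ex-post IIC however well informed the bidders are. It earns an $\Omega(1/(k+\sqrt{k\log n}))$ fraction of the revenue that would be optimal if their information were public. In the worst case, no individually rational IIC mechanism with nonnegative payments does better by more than a constant factor.

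The guarantee improves to $3/4$ for conversion-rate values with arbitrary type distributions. It is $1/3$ for values that are monotone in a real type and regular in each state. For monotone values we also obtain exact optimality under information sufficiency alone.

## 1 Introduction

An ad platform asks advertisers for both bids and data. An advertiser may be unable to forge his data, but he chooses how much of it to share. Wu, Badanidiyuru and Xu [18] model this choice as a garbling of a Blackwell experiment, and ask for auctions in which bidders bid truthfully and share everything.

For welfare, the Vickrey auction on expected values suffices. For revenue, they average the outcome of Myerson's auction over the unknown state, and call the result *Simulated-Myerson*. Their theorem on its truthfulness and optimality [18, Theorem 6.3 and Proposition 6.5] has three hypotheses:

- *Regular values:* all types rank the states in the same order.
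- *Regular virtual values:* values and virtual values are ordered alike, even across different states.
- *Information sufficiency:* given a bidder's information, the remaining uncertainty about his state never changes his allocation.

The last hypothesis typically fails when data predict conversions only with noise. Without it, both the mechanism and the goal of matching Myerson's revenue can fail.

**Example 1.1 (The Cost of Noisy Data).** Bidder 1 has value $tc$, where his type $t$ is uniform on $[2,3]$ and his state $c$ is $1$ or $5$ with equal probability. Bidder 2 has value $3$. With probability $2/3$ bidder 1 learns the state, and otherwise he learns nothing. His posterior mean $\bar c$ is therefore uniform on $\{1,3,5\}$, and his virtual value is $\bar c(2t-3)$.

Take $t\in(2,3)$. Myerson's auction gives bidder 1 nothing in state $1$, and sells to him at price $10$ in state $5$. At $\bar c=3$, Simulated-Myerson thus gives him utility $3t/2-5<0$, so it is not individually rational.

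Now consider any mechanism that earns Myerson's revenue at all three posteriors. By the payment identity, it gives him utilities $0$, $3(t-2)$ and $5(t-2)$. Pooling the two extreme signals raises their average utility from $2.5(t-2)$ to $3(t-2)$. So the mechanism is not IIC.

Reticence therefore costs revenue. We ask how much.

### 1.1 Our Contributions

Our *benchmark* is the optimal revenue when the bidders' information, but not their types, is public. No truthful mechanism exceeds it. We call a mechanism *robustly truthful* if it is ex-post IIC and individually rational (IR) under every information structure of the model. The *price of reticence* is the factor by which the best such mechanism can fall short of the benchmark.

**Theorem 1.2.** *Consider the single-item model of Section 3, with $n$ bidders, at most $k\ge2$ states per bidder, nonnegative values of finite mean, and nonnegative payments.*

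1. *Every instance has a robustly truthful mechanism that earns an $\Omega(1/(k+\sqrt{k\log n}))$ fraction of the benchmark.*
2. *For all $n$ and $k$, there are an instance and an information structure under which every Bayesian IIC, interim IR mechanism earns an $O(1/(k+\sqrt{k\log n}))$ fraction.*
3. *If values have the form $t_ic_i(\theta_i)$, a robustly truthful mechanism earns at least $3/4$ of the benchmark.*
4. *If values are nondecreasing in a real type and regular in each state, a robustly truthful mechanism earns at least $1/3$ of the benchmark.*
5. *If values are nondecreasing in a real type, a robustly truthful mechanism earns the whole benchmark whenever information sufficiency holds.*

Parts 1 and 2 drop all three hypotheses of [18], and show that the worst-case price of reticence is $\Theta(k+\sqrt{k\log n})$. Part 3 covers the ad auction that motivates the model. Part 5 keeps exact optimality and drops both regularity conditions. Wu et al. ask how to iron across states when values are not separable. Part 5 shows that, for monotone values, ironing each state separately is enough.

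The mechanisms come from two new transformations. The *Threshold Meta Mechanism* averages prices over states, where [18] averages values or outcomes. The *Discounted Meta Mechanism* randomly shrinks each bidder's conversion rate before running a base auction. Each accepts a restricted class of base mechanisms that includes Myerson's auction. Neither restricts how well informed the bidders are.

### 1.2 Discussions on Related Works

The closest work is [18], from which we take the model and the link, via Blackwell's theorem [4], between disclosure and convex utility. We know of no later revenue bounds for this model. Bergemann et al. [3] allow information to be misreported, and use data observed after the allocation to achieve efficiency. In Shen et al. [15] and Terstiege and Wasser [17], bidders disclose information to an auctioneer who then optimizes against it. Our auctioneer commits first. Another line of work studies information held by the seller [6, 7, 9]. Our Lemma 4.3 is a version of the result of Fu et al. [9].

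Tang, Tao and Wang [16] study prices that are concave in one buyer's value distribution, and implement them with a hidden sample. Their concavity is with respect to mixtures of distributions. In our model, pooling signals averages the values of each type.

Several of our tools are borrowed. The name "handicap auction" comes from Eső and Szentes [8]. The proof of part 4 adapts an argument of Hartline and Roughgarden [11], and auctions based on medians appear in Azar et al. [1]. Part 1 uses the threshold argument of Samuel-Cahn [14]. Babaioff et al. [2] randomly shrink bids for a different purpose, namely to compute payments.

## 2 Preliminaries on Optimal Auctions

Write $y^+=\max\{y,0\}$, and let $\delta_\theta$ be the point mass at $\theta$. Logarithms are to base 2.

A *price curve* is a nondecreasing, left-continuous, unbounded function $\psi:[0,\infty)\to[0,\infty)$. The *score* of a value $w$ is $\max\{z\ge0:\psi(z)\le w\}$, or $-\infty$ if this set is empty.

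A *threshold auction* has one curve $\psi_i$ per bidder. The highest nonnegative score wins, and ties go to the lowest index. Let $z$ be the maximum of $0$ and the scores of $i$'s opponents. The *level* of bidder $i$ is $z$ if he would win a tie at $z$, and $z+$ otherwise. If he wins, he pays $\psi_i$ at his level, where $\psi_i(z+)$ is the right limit.

Thus each bidder faces a price that does not depend on his own bid. He wins above this price and loses below it. Order the levels by $z<z+<z'$ for $z<z'$. A bidder's level is then nondecreasing in his opponents' scores.

For a nonnegative random value $V$ of finite mean and $z\ge0$, put
$$\pi(z)=\max_{w\ge z}\,(w-z)\Pr[V\ge w].$$
The least maximizer $\psi(z)$ is a price curve, which we call the *Myerson curve* of $V$. Its score $\phi$ is the ironed virtual value, with negative virtual values replaced by $-\infty$. *Myerson's auction* is the threshold auction with these curves.

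**Theorem 2.1 (Myerson [13]; see [5, 12] for revenue curves and general distributions).**

1. *Every incentive compatible (IC) and IR mechanism $(x,p)$ for one buyer satisfies $\mathbf E[p]\le\mathbf E[\phi(V)^+x]$. Equality holds for selling at price $\psi(z)$ on the event $\phi(V)\ge z$, and for selling at price $\psi(z+)$ on the event $\phi(V)>z$. In particular, $\mathbf E(\phi(V)-z)^+=\pi(z)$.*
2. *For independent values, Myerson's auction is optimal and earns $\mathbf E\max_i\phi_i(V_i)^+$.*
3. *Suppose $V=Q(q)$, where $q$ is uniform on $(0,1)$, $Q$ is nonincreasing, and $R(q)=qQ(q)$ is concave. Then $\phi(V)^+=R'(q)^+$ almost surely.*

## 3 A Model of Auctioning with Reticent Bidders

**Values.** We follow [18]. Bidder $i$ has a private type $t_i\in T_i$ with known distribution $H_i$, and a state $\theta_i$ in a set $\Theta_i$ of size at most $k$. His value $v_i(t_i;\theta_i)$ is nonnegative and has finite mean in each state. These data form an *instance*. For a belief $\mu_i\in\Delta(\Theta_i)$, let
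$$v_i(t_i;\mu_i)=\sum_\theta\mu_i(\theta)\,v_i(t_i;\theta).$$

We distinguish three special classes of instances.

- *Ordered:* each $T_i$ is a closed subset of $\mathbb R$, and $v_i$ is nondecreasing in $t_i$.
- *Regular:* the instance is ordered, and $qQ_i(q;\theta)$ is concave on $(0,1)$ for all $i$ and $\theta$, where $Q_i(q;\theta)=v_i(H_i^{-1}(1-q);\theta)$. This is ordinary regularity in each state, with no comparison between states.
- *Separable:* $v_i(t_i;\theta_i)=t_ic_i(\theta_i)$, where $t_i,c_i\ge0$ and $t_i$ has finite mean.

**Information.** Bidder $i$ also holds an information variable $\sigma_i\in\Delta(\Theta_i)$. An *information structure* is a joint law of $(\boldsymbol\theta,\boldsymbol\sigma)$ such that
$$\Pr(\theta_i=\cdot\mid\boldsymbol\sigma)=\sigma_i\quad\text{for all }i.\tag{1}$$
This is the sufficient-predictor assumption of [18], taken jointly over all opponents. It allows correlation between bidders, and it is distinct from information sufficiency. Types are independent of each other and of $(\boldsymbol\theta,\boldsymbol\sigma)$.

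**Actions.** Bidder $i$ commits to a scheme that generates a signal $s_i$ from $\sigma_i$ and independent randomness. He also submits a bid $b_i\in T_i$. A mechanism maps the bids and the posterior of $\boldsymbol\theta$ given $\boldsymbol s$ to allocation probabilities $x_i$, with $\sum_ix_i\le1$, and to payments $p_i\ge0$. It is not told whether a signal was garbled. Utilities are quasilinear.

Our mechanisms use only the marginal beliefs $\mu_i=\Pr(\theta_i=\cdot\mid\boldsymbol s)$.

## 4 The Basics of Truthfulness and Revenue

**Definition 4.1.** Fix an information structure. A mechanism is *ex-post IIC* if the following holds for every bidder $i$ and every type profile. When the others bid truthfully and reveal fully, doing the same maximizes $i$'s expected utility over all schemes and all bids $b_i(s_i)$. It is *IR* if truthful utility is nonnegative at every $(\boldsymbol t,\boldsymbol\sigma)$. Averaging over $t_{-i}$ gives the weaker notions of *Bayesian IIC* and *interim IR*.

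Wu et al. fix the bid before the signal is drawn. They observe that this makes no difference when truthfulness is required for all experiments, including point masses [18, Section 4.1]. As in their definition, the bid cannot depend on information that the bidder conceals.

Write $U_i(\boldsymbol t;\boldsymbol\mu)=x_i(\boldsymbol t;\boldsymbol\mu)v_i(t_i;\mu_i)-p_i(\boldsymbol t;\boldsymbol\mu)$.

**Lemma 4.2.** *Suppose a mechanism is dominant-strategy IC and IR at each fixed $\boldsymbol\mu$, and each $U_i$ is convex in $\mu_i$. Then it is robustly truthful.*

*Proof.* Let only bidder $i$ deviate, and let $\mathcal F=(s_i,\sigma_{-i})$. By (1), $\mu_j=\mathbf E[\sigma_j\mid\mathcal F]$ for all $j$. In particular, $\mu_j=\sigma_j$ for $j\ne i$. By IC and Jensen's inequality, the deviator's expected utility given $\mathcal F$ is at most
$$U_i(\boldsymbol t;\mu_i,\sigma_{-i})\le\mathbf E[U_i(\boldsymbol t;\boldsymbol\sigma)\mid\mathcal F].$$
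Taking expectations gives IIC, and IR is immediate. ∎

The hypotheses of the lemma are preserved by lotteries over mechanisms, provided the lottery does not depend on bids or beliefs.

Let $\mathrm{Mye}(\boldsymbol\mu)$ be Myerson's revenue for the independent values $v_i(t_i;\mu_i)$. The benchmark is $\mathbf E\,\mathrm{Mye}(\boldsymbol\sigma)$. It bounds the revenue of every Bayesian IIC, interim IR mechanism: apply Theorem 2.1(1) to each bidder conditionally on $\sigma_i$, and sum. We write $\mathrm{Mye}(\boldsymbol\theta)$ when the beliefs are the point masses $\delta_{\theta_i}$.

**Lemma 4.3 (after Fu et al. [9]).** *In an ordered instance, if each $\theta_i$ has law $\mu_i$, then $\mathrm{Mye}(\boldsymbol\mu)\le\mathbf E\,\mathrm{Mye}(\boldsymbol\theta)$.*

*Proof.* Consider Myerson's auction for $\boldsymbol\mu$. Given $t_{-i}$, the winning types of bidder $i$ form an upper set $W$. If $W$ is nonempty, they pay at most
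$$\inf_Wv_i(\cdot;\mu_i)=\sum_\theta\mu_i(\theta)\inf_Wv_i(\cdot;\theta).$$
The equality holds because every $v_i(\cdot;\theta)$ is nondecreasing. When $\boldsymbol\theta$ is public, the same allocation with prices $\inf_Wv_i(\cdot;\theta_i)$ is IC and IR, so it earns at most $\mathrm{Mye}(\boldsymbol\theta)$. Average over $\boldsymbol\theta$. ∎

## 5 The Threshold Meta Mechanism

Averaging outcomes can charge a bidder more than his allocation is worth, as Example 1.1 shows. We average the price curves instead, and then recompute the winner.

> **Meta Mechanism 1: The Threshold Meta Mechanism**
>
> **Input:** bids $\boldsymbol b$, beliefs $\boldsymbol\mu$, and a price curve $\psi_i(\cdot;\theta)$ for each bidder and state.
>
> 1. Set $\Psi_i(z)=\sum_\theta\mu_i(\theta)\psi_i(z;\theta)$.
> 2. Run the threshold auction with curves $\Psi_i$ on the values $v_i(b_i;\mu_i)$.

**Theorem 5.1.** *For every instance and all price curves, the Threshold Meta Mechanism is robustly truthful.*

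*Proof.* Each $\Psi_i$ is a price curve, so the auction is IC and IR at fixed beliefs. The level $\ell$ of bidder $i$ depends on neither $b_i$ nor $\mu_i$. His truthful utility is
$$\Big(\sum_\theta\mu_i(\theta)\big[v_i(t_i;\theta)-\psi_i(\ell;\theta)\big]\Big)^+,$$
which is convex in $\mu_i$. Apply Lemma 4.2. ∎

### 5.1 The Threshold-Myerson Auction for Exact Optimality

*Threshold-Myerson* takes $\psi_i(\cdot;\theta)$ to be the Myerson curve of $v_i(t_i;\theta)$.

Let $S=\prod_i\operatorname{supp}\sigma_i$. *Information sufficiency* holds at $\boldsymbol\sigma$ if, for all types and all $i$, changing $\theta_i$ within $S$ never changes whether $i$ wins Myerson's auction for the state profile $\boldsymbol\theta$.

**Proposition 5.2.** *If information sufficiency holds at $\boldsymbol\sigma$, Threshold-Myerson earns $\mathbf E[\mathrm{Mye}(\boldsymbol\theta)\mid\boldsymbol\sigma]$ there, the same as Simulated-Myerson. In an ordered instance, this equals $\mathrm{Mye}(\boldsymbol\sigma)$.*

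*Proof.* Fix the types. Changing one bidder's state without changing whether he wins leaves the winner unchanged. So Myerson's auction has the same winner, or no winner, throughout $S$.

Let $\underline z_i$ and $\overline z_i$ be bidder $i$'s least and greatest scores over $\operatorname{supp}\sigma_i$. Let $z\ge0$. If $z\le\underline z_i$, then $\psi_i(z;\theta)\le v_i(t_i;\theta)$ throughout the support. If $z>\overline z_i$, the strict reverse inequality holds throughout. Averaging shows that his score in the meta mechanism lies in $[\underline z_i,\overline z_i]$.

The common winner wins even with his least score against his opponents' greatest scores. Hence he also wins the meta mechanism. If there is no winner on $S$, all scores are $-\infty$ and the meta mechanism has no winner either.

Now fix $i$ and $t_{-i}$, and suppose the common set $W$ of winning types has positive probability. By Theorem 2.1(1), bidder $i$'s price at any $\boldsymbol\theta\in S$ is the mean of his state-$\theta_i$ score conditional on $W$. This number, say $r(\theta_i)$, does not depend on $\theta_{-i}$.

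His level $\ell$ in the meta mechanism lies between his levels against the opponents' least and greatest scores. Monotonicity gives $\psi_i(\ell;\theta_i)=r(\theta_i)$. He therefore pays $\sum_\theta\sigma_i(\theta)r(\theta)$ on $W$, which proves the first claim.

The second claim follows from Lemma 4.3, since no IC and IR auction earns more than $\mathrm{Mye}(\boldsymbol\sigma)$. ∎

### 5.2 The Median Handicap Auction for Regular Instances

Given vectors $a_i\in\mathbb R_+^{\Theta_i}$, the *handicap auction* is Meta Mechanism 1 with $\psi_i(z;\theta)=z+a_i(\theta)$. It ranks bidders by $v_i(b_i;\mu_i)-\langle a_i,\mu_i\rangle$.

**Proposition 5.3.** *In a regular instance, the handicap auction with $a_i(\theta)=\frac12Q_i(\frac12;\theta)$ earns at least $\frac13\mathrm{Mye}(\boldsymbol\mu)$ at every $\boldsymbol\mu$.*

*Proof.* Put $Q_i=\sum_\theta\mu_i(\theta)Q_i(\cdot;\theta)$. The values are $Q_i(q_i)$ with independent uniform $q_i$. The function $R_i(q)=qQ_i(q)$ is concave and nonnegative. The handicap is $m_i/2$, where $m_i=Q_i(1/2)$. We omit the index when treating one bidder.

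We need two inequalities:
$$R'(q)\le2Q(q)-m\quad\text{a.e.},\qquad\qquad\sup_{u\le q}R(u)\le R(q)+mq.\tag{2}$$

Suppose $q\le1/2$. Then $R'(q)\le Q(q)$ and $Q(q)\ge m$, which gives the first. Every slope of $R$ on $(0,1/2)$ is at least $-2R(1/2)=-m$, which gives the second.

Suppose $q>1/2$. Then $Q(q)\le m$, and concavity gives
$$R'(q)\le\frac{R(q)-m/2}{q-1/2}=Q(q)-\frac{m-Q(q)}{2q-1}\le2Q(q)-m.$$
Concavity and nonnegativity also give $\sup R\le m$ and $R(q)\ge m(1-q)$. These imply the second inequality.

Let $Z_i$ be the maximum of $0$ and the numbers $Q_j(q_j)-m_j/2$ for $j\neq i$. By (2), $R_j'(q_j)\le2Z_i$ for all $j\ne i$. If nobody wins, all $R_j'(q_j)$ are negative. Hence
$$\mathrm{Mye}(\boldsymbol\mu)\le\sum_i\mathbf E\big[(R_i'(q_i)^++2Z_i)\,\mathbf 1\{i\text{ wins}\}\big].$$

Condition on $q_{-i}$. Bidder $i$ faces the price $P=Z_i+m/2$, and wins on an initial interval of quantiles of some length $\hat q$. We claim that $\int_0^{\hat q}(R')^+\le(P+m)\hat q$. If $0<\hat q<1$, continuity gives $Q(\hat q)=P$, and the claim follows from concavity and (2). If $\hat q=1$, it follows from $\sup R\le m$. The case $\hat q=0$ is trivial.

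The $i$-th term is therefore at most $(P+m+2Z_i)\hat q=3P\hat q$. This is three times bidder $i$'s expected payment. ∎

### 5.3 The Random Handicap Auction for General Instances

We first need prices for a single bidder that are linear in the belief and do well at all beliefs at once. Fix a bidder. For $\beta\in(0,1]$, define the *capped revenue*
$$\mathrm{rev}_\beta(r;\mu)=r\min\{\beta,\Pr[v(t;\mu)\ge r]\},\qquad M_\beta(\mu)=\max_{r\ge0}\mathrm{rev}_\beta(r;\mu).$$
The maximum exists because the mean is finite.

**Lemma 5.4.** *There is an absolute constant $C\ge1$ with the following property. For every bidder and every $\beta$, there is a finitely supported random vector $a\in\mathbb R_+^\Theta$ such that*
$$\mathbf E_a\,\mathrm{rev}_\beta(\langle a,\mu\rangle;\mu)\ge\frac{M_\beta(\mu)}{Ck}\quad\text{for all }\mu.$$

Pricing one random state earns at least $\frac1k\sum_\theta\mu(\theta)M_\beta(\delta_\theta)$. That bound is insufficient, because the revenue from a sum can exceed the sum of the revenues by a factor of order $\log k$ [10]. Appendix A avoids this loss by adding prices for groups of states.

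Set
$$K=Ck,\qquad D=k+\big\lceil\sqrt{k\log n}\,\big\rceil,\qquad J=\Big\lceil\frac{\log(8Kn)}D\Big\rceil,\qquad L=D+\lceil\log(2K)\rceil,$$
and let $\beta_j=2^{-jD}$. Then $\beta_J\le1/(8Kn)$, and both $K(J+1)$ and $L+1$ are $O(D)$.

> **Mechanism 2: The Random Handicap Auction**
>
> Run one of the following, each with probability $1/2$.
>
> **(A)** Independently for each bidder, draw $j_i$ uniformly from $\{0,\dots,J\}$, and draw $a_i$ from Lemma 5.4 with $\beta=\beta_{j_i}$. Run the handicap auction with vectors $a_i/2$.
>
> **(B)** Draw $d$ uniformly from $\{0,\dots,L\}$. Take the bidder $i$ with the highest $v_i(b_i;\mu_i)$, breaking ties by index. He wins if this value is at least the reserve $2^{d-1}\mathrm{Mye}(\mu_{-i})$. He then pays the larger of the reserve and the highest competing value.

Here $\mathrm{Mye}(\mu_{-i})$ is Myerson's revenue without bidder $i$.

**Theorem 5.5.** *Mechanism 2 is robustly truthful and earns $\Omega(\mathrm{Mye}(\boldsymbol\mu)/D)$ at every $\boldsymbol\mu$.*

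*Proof.* Branch (A) is covered by Theorem 5.1. In branch (B), bidder $i$ faces a price $P$ that is independent of $(b_i,\mu_i)$. His utility $(v_i(t_i;\mu_i)-P)^+$ is convex in $\mu_i$, so Lemma 4.2 applies.

For revenue, let $V_i=v_i(t_i;\mu_i)$ and $z=\mathrm{Mye}(\boldsymbol\mu)/2$. We may assume $z>0$. Let $\pi_i$ be the function of Section 2 for $V_i$. Theorem 2.1 gives $2z\le z+\sum_i\pi_i(z)$, and hence the first of the following bounds. It gives the second by removing one term from the maximum.
$$\sum_i\pi_i(z)\ge z,\qquad\qquad2z-\pi_i(0)\le\mathrm{Mye}(\mu_{-i})\le2z.\tag{3}$$

We also use that independent nonnegative variables $Y_i$ satisfy
$$\mathbf E\max_iY_i\ge\min\Big\{z,\sum_i\mathbf E(Y_i-z)^+\Big\}.\tag{4}$$
Indeed, let $\alpha=\Pr[\max_iY_i>z]$. Selecting the first variable above $z$ yields at least $\alpha z+(1-\alpha)\sum_i\mathbf E(Y_i-z)^+$ in expectation [14].

In branch (A), put $r_i=\langle a_i,\mu_i\rangle$ and $Y_i=r_i\mathbf 1\{V_i\ge r_i\}$. The $Y_i$ are independent. If $V_i\ge r_i$, then bidder $i$ has handicap $r_i/2$ and score at least $r_i/2$. Whoever wins then pays at least $r_i/2$. So (A) earns at least $\frac12\mathbf E\max_iY_i$.

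If some $\pi_i(0)\ge z$, the draw $j_i=0$ gives $\mathbf EY_i\ge z/(K(J+1))$, and we are done. Otherwise, (3) gives $\mathrm{Mye}(\mu_{-i})\in[z,2z]$ for every $i$.

Let $w_i\ge z$ attain $\pi_i(z)$, and let $q_i=\Pr[V_i\ge w_i]$. Call bidder $i$ *low* if $w_i\le2^Lz$, and *high* otherwise. By (3), one of the two groups has $\sum\pi_i(z)\ge z/2$.

*Case 1: the low bidders do.* Let $y$ be the maximum of $w_i\mathbf 1\{V_i\ge w_i\}$ over low bidders. By (4), $\mathbf Ey\ge z/2$.

If $y>0$, then $y\in[z,2^Lz]$ and the highest bidder has value at least $y$. His possible reserves double at each step, starting at most at $z$ and ending at least at $2^{L-1}z$. One of them therefore lies in $[y/2,y]$. So (B) earns at least $z/(4(L+1))$.

*Case 2: the high bidders do.* For a high bidder $i$, take the largest $j\le J$ with $\beta_j\ge q_i$. Then $M_{\beta_j}(\mu_i)\ge w_iq_i$ and $\beta_j\le2^Dq_i+\beta_J$. For every $r\geq0$,
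$$(r-z)^+\Pr[V_i\ge r]\ge\mathrm{rev}_{\beta_j}(r;\mu_i)-z\beta_j.$$
Lemma 5.4 and the bound $w_i>2K2^Dz$ now give
$$\mathbf E\big[(Y_i-z)^+\mid j_i=j\big]\ge\frac{w_iq_i}K-z2^Dq_i-z\beta_J\ge\frac{w_iq_i}{2K}-\frac z{8Kn}.$$
Since $w_iq_i\ge\pi_i(z)$, summing over the high bidders yields
$$\sum_i\mathbf E(Y_i-z)^+\ge\frac z{8K(J+1)}.$$
By (4), branch (A) earns at least half of this.

In each case, one branch earns $\Omega(z/D)$. ∎

## 6 The Discounted Meta Mechanism

Consider a separable instance, and write $c_i=\sum_\theta\mu_i(\theta)c_i(\theta)$ for the estimated conversion rate. A base allocation rule $x(\boldsymbol b,\boldsymbol c)$, defined for all nonnegative bids and rates, is *monotone* if each $x_i$ is nondecreasing in $b_i$ and in $c_i$. A uniform random discount turns this monotonicity into convexity.

> **Meta Mechanism 3: The Discounted Meta Mechanism**
>
> **Input:** bids $\boldsymbol b$, estimated rates $\boldsymbol c$, and a monotone allocation rule $x$.
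>
> 1. Allocate according to $\bar x(\boldsymbol b,\boldsymbol c)=\mathbf E_{\boldsymbol u}\,x(\boldsymbol b,(u_jc_j)_j)$, where the $u_j$ are independent and uniform on $(0,1)$.
> 2. Charge $\bar p_i=c_i\big(b_i\bar x_i(\boldsymbol b,\boldsymbol c)-\int_0^{b_i}\bar x_i(w,b_{-i},\boldsymbol c)\,dw\big)$.

**Theorem 6.1.** *In a separable instance, the Discounted Meta Mechanism of every monotone rule is robustly truthful.*

*Proof.* At fixed rates, $\bar x_i$ is monotone in $b_i$ and $\bar p_i$ is the usual payment for it. So the mechanism is IC and IR, and
$$U_i=\int_0^{t_i}c_i\,\bar x_i(w,t_{-i},\boldsymbol c)\,dw.$$
Substituting $y=u_ic_i$ gives
$$c_i\,\bar x_i(\boldsymbol b,\boldsymbol c)=\mathbf E_{u_{-i}}\int_0^{c_i}x_i\big(\boldsymbol b,(y,(u_jc_j)_{j\ne i})\big)\,dy.$$
The integrand is nondecreasing in $y$, so this expression is convex in $c_i$. Since $c_i$ is linear in $\mu_i$, Lemma 4.2 applies. ∎

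### 6.1 The Discounted-Myerson Auction for Revenue Maximization

Let $\phi_i$ be the score of the Myerson curve of $t_i$. Myerson's rule selects the largest $c_i\phi_i(b_i)$ among bidders with $\phi_i(b_i)\ge0$, breaking ties by index. This rule is monotone. We call its transformation *Discounted-Myerson*.

**Proposition 6.2.** *In every separable instance, Discounted-Myerson earns at least $\frac34\mathrm{Mye}(\boldsymbol\mu)$ at every $\boldsymbol\mu$.*

*Proof.* Let $y_i=c_i\,\phi_i(t_i)^+$, so that $\mathrm{Mye}(\boldsymbol\mu)=\mathbf E\max_iy_i$. Given $\boldsymbol u$ and $t_{-i}$, a bidder with $c_i>0$ wins on an event of the form $\{\phi_i\ge z\}$ or $\{\phi_i>z\}$. His payment corresponds to $c_i$ times his threshold bid. By Theorem 2.1(1), the revenue equals the expected $y_i$ of the winner.

Fix the types, and suppose $y_i=y>0$ is the largest. Condition on $u_{-i}$, and let $Z=\max_{j\ne i}u_jy_j\in[0,y]$, with $Z=0$ if $n=1$. Bidder $i$ wins with probability $1-Z/y$. Otherwise the winner $j$ has $y_j\ge Z$. The winner's expected $y_j$ is thus at least
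$$y-Z+\frac{Z^2}y=\frac34y+\frac{(Z-y/2)^2}y\ge\frac34y.\qquad∎$$

## 7 Lower Bounds: The Unavoidable Cost of Reticence

In this section, bidders' information is independent and each $\sigma_i$ has finite support. The prior of $\theta_i$ is the mean of $\sigma_i$. The mechanism may be randomized and tailored to this information structure.

Fix a Bayesian IIC, interim IR mechanism and a bidder. Let $x(t;\mu)$, $p(t;\mu)$ and $U(t;\mu)$ be his allocation, payment and utility, averaged over the other bidders. At each belief in the support, truthful bidding is optimal and $0\le U(t;\mu)\le v(t;\mu)$.

Suppose $\mu=\sum_j\alpha_j\nu^j$ is a convex combination, with $\mu$ and all $\nu^j$ in the support. Then
$$U(t;\mu)\le\sum_j\alpha_jU(t;\nu^j).\tag{5}$$
Indeed, for small $\zeta>0$ the bidder can move probability $\zeta\alpha_j$ from each signal $\nu^j$ to the signal $\mu$. Every signal keeps its posterior, and IIC says that this garbling is unprofitable.

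### 7.1 The Dependence on the Number of States

**Proposition 7.1.** *For ordered instances with one bidder and $k$ states, the worst-case price of reticence is exactly $k$. The lower bound holds for all Bayesian IIC, interim IR mechanisms.*

*Proof.* For the upper bound, choose a state $\theta$ uniformly. Let $W$ be the set of types that buy at its monopoly price. Post the price $\inf_Wv(\cdot;\mu)$, which is linear in $\mu$. This is robustly truthful by Lemma 4.2. By Lemma 4.3, it earns at least
$$\frac1k\sum_\theta\mu(\theta)\mathrm{Mye}(\delta_\theta)\ge\frac1k\mathrm{Mye}(\mu).$$

For the lower bound, fix $\varepsilon\in(0,1/2]$. Let states and types range over $[k]$, with $v(m;\theta)=\varepsilon^\theta\mathbf 1\{\theta\ge m\}$. This instance is ordered once the type labels are reversed. Type $m$ has probability $q_m\propto\varepsilon^{-2m}$.

Let $\mu^l$ be uniform on $[l]$, and let $w_l=v(l;\mu^l)=\varepsilon^l/l$. The bidder's belief is $\mu^l$ with probability $\tau_l$, chosen so that $\tau_lq_lw_l$ has the same value $\rho$ for all $l\in[k]$. The beliefs $\delta_2,\dots,\delta_k$ get positive probabilities, so small that they contribute at most $\varepsilon\rho$ to his expected value. Posting $w_l$ at $\mu^l$ shows that the benchmark is at least $k\rho$.

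At $\mu^l$, types $m>l$ have value zero. Types $m<l$ have value at most $2\varepsilon^m/l$, so together they contribute at most $4\varepsilon\rho$ to revenue. Type $l$ contributes $(x_l-u_l)\rho$, where $x_l=x(l;\mu^l)$ and $u_l=U(l;\mu^l)/w_l\ge0$.

For $l\ge2$, type $l-1$ can imitate type $l$, and $\mu^l=\frac{l-1}l\mu^{l-1}+\frac1l\delta_l$. Hence IC and (5) give
$$\frac{\varepsilon^{l-1}}l\,x_l\le U(l-1;\mu^l)\le\frac{\varepsilon^{l-1}}l\,u_{l-1}+\frac{\varepsilon^l}l.$$
So $x_l\le u_{l-1}+\varepsilon$, and therefore $\sum_l(x_l-u_l)\le1+k\varepsilon$. Total revenue is at most $(1+6k\varepsilon)\rho$. Let $\varepsilon\to0$. ∎

### 7.2 The Dependence on the Number of Bidders

The proof above uses a sequence of beliefs along which the best price falls, while (5) prevents the mechanism from lowering its price. Each step consumed a new state. With many bidders we can reuse states, because there is only one item and so sales to low values bring in little in total.

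**Theorem 7.2.** *Let $\kappa=k-1\ge1$, let $N\ge1$ be an integer, and let $B=2^{\lceil N/\kappa\rceil+1}$. There are an instance with $n=B^N$ identical bidders, each with $k$ states, and an information structure under which every Bayesian IIC, interim IR mechanism earns at most $48/N$ times the benchmark.*

*Proof.* **Beliefs.** The states are $0,1,\dots,\kappa$. For $l\in[N]$ and $\theta\in[\kappa]$, put
$$\mu^l(\theta)=\eta\,2^{N\lfloor(l-\theta)/\kappa\rfloor}.$$
State $0$ gets the remaining mass. Choose $\eta>0$ so small that this mass always exceeds $1-1/N$. Then, coordinatewise,
$$\mu^{l+1}\ge(1-1/N)\,\mu^l.\tag{6}$$
A bidder's belief is $\mu^l$ with probability $\tau_l=\frac12B^{-l}$. A small probability $\varepsilon$ is spread evenly over $\delta_1,\dots,\delta_\kappa$, and the rest is placed on $\delta_0$.

**Types.** For $m\in[N]$, let $\theta(m)\in[\kappa]$ be congruent to $m$ modulo $\kappa$. *Main type* $m$ has value $2^{N-m}/\mu^m(\theta(m))$ in state $\theta(m)$, and zero in the other states. Thus
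$$v(m;\mu^l)=2^{N-m}\,2^{N\lfloor(l-m)/\kappa\rfloor}.\tag{7}$$
Its probability is $q_m=\frac12(2B)^{m-N}$.

For each $w\in\{1,2,4,\dots,2^{N^2}\}$ there is also a *flat type*, with value $w$ in every state. The flat types share probability $\varepsilon$ equally. The remaining probability goes to a type of value zero. Note that
$$\tau_mq_m2^{N-m}=\frac1{4n}\quad\text{for all }m.\tag{8}$$

**The benchmark is at least $N/12$.** Visit the bidders in turn, and offer the price $2^{N-l}$ to a bidder with belief $\mu^l$. Main type $l$ accepts, and by (7) the main types $m>l$ refuse. Since $B\ge4$, we have $\sum_{m\le l}q_m\le\frac87q_l$.

By (8), the expected number of willing buyers is at most $\frac87\cdot\frac14\cdot2+n\varepsilon$. This is at most $2/3$ for small $\varepsilon$. Each bidder is therefore reached with probability at least $1/3$. By (8), he then pays at least $N/(4n)$ in expectation.

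**Every mechanism earns at most $4$.** Flat types and the beliefs $\delta_1,\dots,\delta_\kappa$ contribute at most $1$ in total for small $\varepsilon$, because the values do not depend on $\varepsilon$. Main types have value zero at $\delta_0$. Main type $m$ has value below $1$ at $\mu^l$ whenever $l<m$. By IR and the unit supply, all these pairs contribute at most $1$ in total.

It remains to bound the payments of type $m$ at $\mu^{m+d}$ for $0\le d<N$. Fix a bidder and $d$. For $m\in[N-d]$, let $w_m$, $x_m$ and $p_m$ be the value, allocation and payment of this type at this belief. By (7), $w_{m-1}=2w_m$. We claim that
$$\sum_m\frac{p_m}{w_m}\le4.\tag{9}$$

Let $f(w,l)\in[0,1]$ be the utility of flat type $w$ at $\mu^l$, divided by $w$. By (6), $\mu^{l+1}$ is a convex combination of $\mu^l$ and point masses, where the point masses have total weight $1/N$. So (5) gives
$$f(w,l+1)\le f(w,l)+1/N.\tag{10}$$

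Types with equal values have equal utilities, so $f(w_m,m+d)=x_m-p_m/w_m$. Flat type $2w_m$ can imitate type $m$, so $f(2w_m,m+d)\ge x_m-p_m/(2w_m)$. Subtracting,
$$\frac{p_m}{2w_m}\le f(2w_m,m+d)-f(w_m,m+d).$$
For $m=1$, the first term on the right is at most $1$. For $m\ge2$, it is at most $f(w_{m-1},m-1+d)+1/N$ by (10). The sum over $m$ telescopes to at most $2$, which proves (9).

By (7), (8) and the choice of $B$,
$$\tau_{m+d}\,q_mw_m=\frac{B^{-d}\,2^{N\lfloor d/\kappa\rfloor}}{4n}\le\frac{2^{-d}}{4n}.$$
With (9), these payments total at most $2^{-d}/n$ for each bidder and each $d$. Summing over bidders and $d$ gives at most $2$. Revenue is therefore at most $1+1+2=4$. ∎

*Proof of Theorem 1.2.* Part 1 is Theorem 5.5. Parts 3, 4 and 5 are Propositions 6.2, 5.3 and 5.2, with truthfulness given by Theorems 6.1 and 5.1.

For part 2, note that both lower-bound proofs are unaffected by adding bidders of value zero. Proposition 7.1 thus gives a loss of $\Omega(k)$ for every $n$. Now let $N=\lfloor\sqrt{\kappa(\log n)/3}\rfloor$. If $N<\kappa$, then $\sqrt{k\log n}=O(k)$ and we are done. Otherwise,
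$$\log B^N\le N(N/\kappa+2)\le3N^2/\kappa\le\log n,$$
so Theorem 7.2 gives a loss of $\Omega(\sqrt{k\log n})$. Take the worse of the two instances. ∎

## 8 Conclusion

Without information sufficiency, the worst-case price of reticence is $\Theta(k+\sqrt{k\log n})$. It is at most $4/3$ for separable instances and at most $3$ for regular ones.

Example 1.1 rules out attaining the benchmark exactly in these two classes, but we do not know the best constants. The instance of Theorem 7.2 is not ordered, so the dependence on $n$ for irregular ordered instances remains open. We have also not addressed how to compute the prices of Lemma 5.4 efficiently, or what happens when (1) fails and values become interdependent.

## Appendix A: Proof of Lemma 5.4

Fix the bidder and $\beta$. Write $X_\theta=v(t;\theta)$ and $m_\theta=M_\beta(\delta_\theta)$. Say that a vector $a$ *earns* $\mathrm{rev}_\beta(\langle a,\mu\rangle;\mu)$ at the belief $\mu$.

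We construct finitely many weighted vectors with total weight $O(k)$, whose weighted earnings are at least $M_\beta(\mu)/128$ at every $\mu$. Normalizing the weights then proves the lemma.

**Single states.** For each $\theta$, take the vector whose $\theta$-coordinate is a price attaining $m_\theta$ and whose other coordinates are zero. Give it weight $1$. Since $v(t;\mu)\ge\mu(\theta)X_\theta$, these vectors together earn at least
$$\sum_\theta\mu(\theta)m_\theta.\tag{11}$$

**Groups.** Let $N$ range over $1,2,4,\dots$ up to $|\Theta|$. Put
$$\gamma_N=\tfrac18N^{-5/4},\qquad\ell_N=\lceil\log(2/\gamma_N)\rceil.$$
An *$N$-group* consists of a set $E$ of types with positive probability, a set $A$ of states, and numbers $a_\theta>0$ for $\theta\in A$, such that
$$\mathbf E[\min\{X_\theta,a_\theta\}\mid E]\ge\gamma_Na_\theta\quad\text{for all }\theta\in A.$$
Set $a_\theta=0$ outside $A$. The *yield* of a member $\theta\in A$ is $y_\theta=\gamma_Na_\theta\min\{\beta,\Pr E\}$. Restricting $A$ to a subset gives another $N$-group, with the same yields.

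We claim that, at every $\mu$, the vectors $2^{-j}a$ for $j\in[\ell_N]$ together earn at least
$$\frac12\sum_{\theta\in A}\mu(\theta)y_\theta.\tag{12}$$

To see this, let $G=\langle a,\mu\rangle$ and $Y=\sum_\theta\mu(\theta)\min\{X_\theta,a_\theta\}$. Then $Y\le\min\{G,v(t;\mu)\}$ and $\mathbf E[Y\mid E]\ge\gamma_NG$. Pointwise,
$$Y\le2^{-\ell_N}G+\sum_{j=1}^{\ell_N}2^{-j}G\,\mathbf 1\{Y\ge2^{-j}G\}.$$
Taking expectations given $E$ shows that
$$\sum_{j=1}^{\ell_N}2^{-j}G\,\Pr[Y\ge2^{-j}G\mid E]\ge\gamma_NG/2.$$
Moreover, for every $r$,
$$\min\{\beta,\Pr[v(t;\mu)\ge r]\}\ge\min\{\beta,\Pr E\}\,\Pr[Y\ge r\mid E].$$
These two inequalities prove the claim.

At $\mu=\delta_\theta$, each vector earns at most $m_\theta$. So the claim also gives
$$y_\theta\le2\ell_Nm_\theta.\tag{13}$$

**Selecting groups.** Call a member $\theta$ of an $N$-group *strong* if $y_\theta\ge N^{-1/4}m_\theta$. For each $N$, select a maximal collection of $N$-groups such that:

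- their state sets are pairwise disjoint;
- each has at least $N/4$ members;
- all their members are strong.

At most $4k/N$ groups are selected. Give weight $\ell_N\sqrt N$ to each of the $\ell_N$ vectors of each selected group. Since $N$ ranges over powers of two, the total weight is at most
$$k+4k\sum_N\frac{\ell_N^2}{\sqrt N}=O(k).$$

**The guarantee.** Fix $\mu$ with $M=M_\beta(\mu)>0$. Let the price $w$ attain $M$, and put
$$E=\{v(t;\mu)\ge w\},\qquad f_\theta=\mathbf E\big[\min\{\mu(\theta)X_\theta/w,\,1\}\mid E\big].$$
On $E$, the truncated terms sum to at least $1$. Hence $\sum_\theta f_\theta\ge1$.

For some $N$, at least $N$ states have $f_\theta\ge\gamma_N$. Otherwise, sort the $f_\theta$ in decreasing order and group the ranks $N,\dots,2N-1$. This would give
$$\sum_\theta f_\theta\le\sum_NN\gamma_N\le\frac1{8(1-2^{-1/4})}<1.$$

Let $A$ consist of $N$ such states. They have $\mu(\theta)>0$, so we may put $a_\theta=w/\mu(\theta)$. Together with $E$, this defines an $N$-group whose yields satisfy
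$$\mu(\theta)y_\theta=\gamma_NM\quad\text{for all }\theta\in A.$$

Suppose first that at least $N/2$ of its members are not strong. By (11), the single-state vectors earn at least
$$\frac N2\,N^{1/4}\gamma_NM=\frac M{16}.$$

Otherwise, more than $N/2$ members are strong. Fewer than $N/4$ of them lie outside the selected $N$-groups, or else they would form a further group and contradict maximality. So at least $N/4$ states $\theta\in A$ belong to selected $N$-groups. By (13), the yield $y'_\theta$ of such a state in its selected group satisfies
$$\mu(\theta)y'_\theta\ge N^{-1/4}\mu(\theta)m_\theta\ge\frac{N^{-1/4}\gamma_NM}{2\ell_N}.$$
By (12), the weighted earnings of the selected $N$-groups are at least
$$\ell_N\sqrt N\cdot\frac12\cdot\frac N4\cdot\frac{N^{-1/4}\gamma_NM}{2\ell_N}=\frac M{128}.\qquad∎$$
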